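# Almost Every Round Is Optimal: High-Probability Federated Composite Optimization without Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated dual averaging produces sparse or low-rank models because every iterate is the output of a proximal step. Its fast rates, however, are proved for averages of iterates, which lose this structure. We ask how many of the server's own models are accurate. For smooth and strongly convex losses with any convex regularizer, we prove an exponential law for the Fast-FedDA algorithm of Bao et al. (2022): the expected fraction of late rounds whose optimality gap exceeds $x$ times the usual rate is $e^{-\Omega(x)}$. Hence the model of one random round attains the optimal high-probability rate $\sigma^2\log(1/\delta)/(\mu KT)$, with $K$ clients and $T$ steps per client. No averaging, validation or change of step sizes is needed. Conversely, any prescribed set of rounds can be made as inaccurate as the law allows. Together these results determine the leading high-probability error of every data-independent rule for choosing a round. The law also holds for non-smooth stochastic gradient descent. There it gives optimal guarantees for a random iterate, and a dimension-free exponential tail for every stationary distribution.

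## 1. Introduction

In Federated Learning (FL), clients take many local steps between communications with a server (McMahan et al., 2017). When the model should be sparse or of low rank, they solve a composite problem

$$
\min_{w\in\mathcal W}\ \phi(w):=\sum_{k=1}^K\pi_k\mathcal L_k(w)+h(w). \tag{1}
$$

Here $\mathcal L_k(w)=\mathbb E_{\xi\sim\mathcal P_k}f(w;\xi)$ is the loss of client $k$, the weights $\pi_k\ge0$ sum to one, and $h$ is a non-smooth regularizer. Yuan et al. (2021) observed that averaging models across clients destroys the structure induced by $h$, and averaged dual states instead. Bao et al. (2022) extended this approach to strongly convex losses with Fast-FedDA, which attains the rate $\sigma^2/(\mu KT)$.

That guarantee concerns an average over time, so the difficulty returns. An average of many rank-one matrices, for example, can have full rank. Bao et al. also point out that their average involves iterates the server never sees. For their high-probability results they design a second algorithm, C-FedDA, whose output is again an average. This raises a question about the models the server actually holds:

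*How many of them are accurate, and can one of them be returned with the optimal high-probability guarantee?*

Existing tools give two partial answers. A bound on the mean gap and Markov's inequality allow a fraction $1/x$ of the iterates to be $x$ times too large, so a random iterate pays a factor $1/\delta$. Last-iterate analyses of stochastic gradient descent (SGD) pay a factor $\log T$ under standard step sizes (Harvey et al., 2019; Liu and Zhou, 2024; Li et al., 2026). We show that a random iterate pays neither.

**Table 1.** Leading terms for strongly convex problems. Here $\bar\sigma^2=\sigma^2\sum_k\pi_k^2$, $\kappa$ is the condition number, $G$ is the scale of the stochastic subgradients, and $\epsilon_0$ is the constraint radius of C-FedDA. Bounds containing $\delta$ hold with probability $1-\delta$.

| Algorithm | Reference | Output | Leading term |
|---|---|---|---|
| SGD | Harvey et al. (2019); Liu and Zhou (2024) | last iterate | $G^2\log T\log(1/\delta)/(\mu T)$ |
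| SGD, steps tailored to $T$ | Jain et al. (2019) | last iterate | $G^2\log(1/\delta)/(\mu T)$ |
| Fast-FedDA | Bao et al. (2022) | average | $\bar\sigma^2/(\mu T)$, in expectation |
| C-FedDA | Bao et al. (2022) | average | $\bar\sigma^2\log(1/\delta)/(\mu T)+\epsilon_0\bar\sigma\sqrt{\log(1/\delta)/T}$ |
| Fast-FedDA | Corollaries 2.1 and 3.1 | random round | $\bar\sigma^2\log(1/\delta)/(\mu T)$, tight |
| Fast-FedDA | Corollaries 2.1 and 3.1 | any fixed late round | $\bar\sigma^2\log(\kappa/\delta)/(\mu T)$, tight |
| SGD | Theorem 4.1 | random iterate | $G^2\log(1/\delta)/(\mu T)$ |

Table 1 compares the results, and Appendix A discusses further work. Our contributions are as follows.

1. We prove that the optimality gap of Fast-FedDA is exponentially integrable, jointly over the samples and the rounds. A random server model is therefore optimal with high probability, with linear speedup in $K$.
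2. We show that every set of late rounds can be the exceptional set. This gives matching upper and lower bounds for all data-independent selection rules.
3. We prove the same law for non-smooth SGD with standard step sizes, and for its stationary distributions.

**Notations.** The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide such constants. For a random variable $X\ge0$, we write $X\preceq v$ if $\mathbb E e^{X/v}\le e$. We also use this notation conditionally on a $\sigma$-field. By convexity, $X\preceq v$ and $X'\preceq v'$ imply $X+X'\preceq v+v'$. By Jensen's inequality, $X\preceq v$ implies $\mathbb Ee^{\theta X}\le e^{\theta v}$ for $0\le\theta\le1/v$.

## 2. Federated Composite Optimization without Averaging

Write $\mathcal L=\sum_k\pi_k\mathcal L_k$, let $\widehat w$ solve (1), and let $g(w)=\phi(w)-\phi(\widehat w)$ be the optimality gap. We work in the strongly convex setting of Bao et al. (2022), with the noise condition of their high-probability analysis.

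**Assumption 1.** The domain is $\mathcal W=\{w:\|w\|\le\rho\}$, and $h:\mathcal W\to\mathbb R$ is closed and convex. On $\mathcal W$, each $\mathcal L_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.

**Assumption 2.** For all $k$ and $w\in\mathcal W$, $\|\nabla\mathcal L_k(w)-\nabla\mathcal L(w)\|\le H$.

**Assumption 3.** Samples are independent across clients and steps. For $w\in\mathcal W$ and $\xi\sim\mathcal P_k$, the noise $\Delta=\nabla f(w;\xi)-\nabla\mathcal L_k(w)$ has mean zero and satisfies $\|\Delta\|^2\preceq\sigma^2$.

### 2.1. Fast Federated Dual Averaging

We state Fast-FedDA using one dual vector per client. Fix $w_0\in\mathcal W$, $a\ge4\kappa$ and a round length $E$. Set

$$
\alpha_t=(t+a)^2,\qquad A_t=\sum_{i<t}\alpha_i,\qquad \beta_t=2\mu a^3+\frac{\mu A_t}2,
$$

$$
P_t(z)=\arg\min_{w\in\mathcal W}\Big\{\frac{\beta_t}2\|w\|^2+A_th(w)-\langle z,w\rangle\Big\}.
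$$

Every client starts from $z_0^k=\beta_0w_0$. Step $t=0,1,\dots$ has two parts.

- Client $k$ computes $w_t^k=P_t(z_t^k)$ and $G_t^k=\nabla f(w_t^k;\xi_t^k)$, and sets $z_{t+1}^k=z_t^k+\alpha_t(\mu w_t^k/2-G_t^k)$.
- If $E$ divides $t+1$, the server replaces every $z_{t+1}^k$ by $\sum_l\pi_lz_{t+1}^l$.

Let $z_t=\sum_k\pi_kz_t^k$ and $w_t=P_t(z_t)$. After round $r$ the server holds the model $w_{rE}$.

### 2.2. Main Results for Fast-FedDA

Consider $R$ rounds, that is, $T=RE$ steps. Define a fluctuation term and a transient term by

$$
\varepsilon_T=\frac{\bar\sigma^2}{\mu T}+\frac{L(E\sigma^2+E^2H^2)}{\mu^2T^2},\qquad
\omega_T=\frac{\mu a^3\|w_0-\widehat w\|^2}{T^3}+\frac{L\rho^2\kappa^3}{R^3}.
$$

Call a round $r$ *late* if $R/2<r\le R$. Divide the late rounds into $J=\lceil\kappa\rceil$ consecutive *groups*, and record the worst gap in each:

$$
I_j=\Big\{r:\ \frac{(J+j-1)R}{2J}<r\le\frac{(J+j)R}{2J}\Big\},\qquad g_j^{\max}=\max_{r\in I_j}g(w_{rE}).
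$$

The next theorem is proved in Appendix B.3.

**Theorem 2.1 (Exponential law).** *There are absolute constants $C_0,C$ such that, under Assumptions 1–3, if $T\ge a$ and $R\ge C_0\kappa$, then*

$$
\frac1J\sum_{j=1}^J\mathbb E\exp\Big(\frac{g_j^{\max}-C\omega_T}{C\varepsilon_T}\Big)\le2. \tag{2}
$$

A *selection rule* is a distribution $q$ on the late rounds. The server draws $\hat r\sim q$ independently of the samples and returns $w_{\hat rE}$. Let $m_\delta(q)$ be the least number of groups whose union has $q$-probability greater than $\delta$.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, let $\delta\in(0,1)$.*

*(a) If $q$ is uniform, then with probability at least $1-\delta$,*

$$
g(w_{\hat rE})\le C\omega_T+C\varepsilon_T\log(4/\delta).
$$

*(b) With probability at least $1-\delta$, for all $m\le J$ simultaneously, the $m$-th largest of the numbers $g_j^{\max}$ is at most $C\omega_T+C\varepsilon_T\log\frac{2J}{m\delta}$.*

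*(c) For every rule $q$, with probability at least $1-2\delta$,*

$$
g(w_{\hat rE})\le C\omega_T+C\varepsilon_T\log\frac{2J}{m_\delta(q)\,\delta}.
$$

**Remark 2.1.** With equal weights, $\bar\sigma^2=\sigma^2/K$. For fixed problem constants and large $T$, the term $\sigma^2/(\mu KT)$ dominates $\varepsilon_T+\omega_T$ with $R$ of order $\sqrt{KT}$. This is the communication cost in Bao et al. (2022). Part (a) then gives the rate $\sigma^2\log(1/\delta)/(\mu KT)$, which is already the optimal rate for estimating a scalar mean from $KT$ samples. Part (b) with $m=1$ covers all late rounds at once, including the last, with $\log(\kappa/\delta)$ in place of $\log(1/\delta)$.

**Remark 2.2.** The horizon need not be known. For fixed $E$, the server can draw one round from each interval $(2^{i-1},2^i]$ and store the model of the most recent such round. Apply (a) with failure probability $\delta/(2i^2)$ and take a union bound. The resulting guarantee holds at all sufficiently late times simultaneously, with confidence factor $O(\log(1/\delta)+\log\log R)$.

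**Remark 2.3.** The proof rests on one observation. Fix a level $\lambda$, and compare the trajectory with its most recent iterate of gap at most $\lambda$. This comparator is adapted, and it is reset only to the current iterate, where the distance term is zero. The usual descent inequality then bounds the mean excess over $\lambda$, during the time spent above $\lambda$, by the cost of a step. A bounded mean excess at every level forces an exponential tail.

## 3. Sharpness for Every Selection Rule

Fix $\mu,L,\sigma,K,(\pi_k),a,E,R$ as in Theorem 2.1, and any $\rho\ge\sigma/\mu$. Call an instance *simple* if it satisfies Assumptions 1–3, $h=0$, all clients have the same distribution, $\mathcal L$ is quadratic, and the noise has norm at most $\sigma$. The following results are proved in Appendix B.4.

**Theorem 3.1.**

*(a) Choose any $m$ groups, where $1\le m\le J/8$, and any $\delta'\in(0,1)$. There is a simple instance on which, with probability at least $1-\delta'$, every round $r$ in these groups satisfies*

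$$
g(w_{rE})\ge\frac{c\,\bar\sigma^2}{\mu T}\log\frac Jm .
$$

*(b) There is a one-dimensional simple instance on which, for every late round $r$ and every $\delta\in[e^{-T/2},e^{-4}]$,*

$$
\mathbb P\Big(g(w_{rE})\ge\frac{c\,\bar\sigma^2}{\mu T}\log\frac1\delta\Big)>\delta .
$$

**Corollary 3.1.** *For every rule $q$ and every $\delta\in[e^{-T/2},e^{-4}]$, some simple instance satisfies*

$$
\mathbb P\Big(g(w_{\hat rE})\ge\frac{c\,\bar\sigma^2}{\mu T}\log\frac{2J}{m_\delta(q)\,\delta}\Big)>\delta .
$$

**Remark 3.1.** Whenever $\varepsilon_T+\omega_T\lesssim\bar\sigma^2/(\mu T)$, this matches Corollary 2.1(c), up to constants and a factor two in the failure probability. Randomization is therefore necessary among these rules. A fixed round pays an additional $\log\kappa$, and a rule supported on $m$ rounds pays at least $\log(\kappa/m)$. The instances in (a) are high-dimensional, with state-dependent noise and possibly non-convex sample losses, all of which Assumptions 1–3 allow.

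## 4. Non-Smooth Stochastic Gradient Descent

The exponential law does not require smoothness. In this section, $\mathcal W$ is any compact convex set of diameter $D$, and $\phi$ is convex and $M$-Lipschitz on $\mathcal W$. Consider projected SGD,

$$
x_{t+1}=\Pi_{\mathcal W}(x_t-\eta_tG_t),\qquad t\ge1.
$$

Given the past, the mean of $G_t$ is a subgradient at $x_t$ of norm at most $M$. The deviation $\Delta_t$ from this mean satisfies $\|\Delta_t\|^2\preceq\sigma^2$. Put $G^2=M^2+\sigma^2$. The next theorem is proved in Appendix B.5.

**Theorem 4.1.** *Let $T\ge32$, and let $\hat t$ be an independent uniform integer in $(T/2,T]$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\eta_t=\eta t^{-p}$ with $0\le p\le1$, then $g(x_{\hat t})\lesssim D^2/(T\eta_T)+\eta_TG^2\log(2/\delta)$.*

*(b) If $\phi$ is $\mu$-strongly convex and $\eta_t=2/(\mu(t+1))$, then $g(x_{\hat t})\lesssim G^2\log(2/\delta)/(\mu T)$.*

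*(c) If $\eta_t=\eta$, the iterates form a time-homogeneous Markov chain, and $x$ is drawn from any stationary distribution, then $g(x)\lesssim\eta G^2\log(2/\delta)$.*

**Remark 4.1.** Taking $p=1/2$ and $\eta=D/(G\sqrt{\log(2/\delta)})$ in (a) gives the optimal rate $DG\sqrt{\log(2/\delta)/T}$ with a schedule independent of $T$. Part (c) involves no growth condition and does not depend on the dimension or the diameter. It follows by letting $T\to\infty$, a limit in which any bound containing $\log T$ is vacuous.

## 5. Conclusion

Inaccurate rounds of Fast-FedDA are exponentially rare, although they can occur anywhere. The server can therefore return one of its own proximal iterates and keep the optimal high-probability rate, provided it chooses the round at random. Our lower bounds concern the leading statistical term and not the client-drift terms. We have also not treated restricted strong convexity, where a direct use of our argument would multiply the tolerance term by $\log(1/\delta)$.

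## Appendix A. Related Work

**Structured outputs.** Regularized dual averaging is due to Xiao (2010). On a single machine, Chen et al. (2012) modify the method so that its output is a proximal step with an optimal rate. We leave the algorithm unchanged and describe its whole trajectory. Returning a random iterate is a standard device for bounds in expectation. Ghadimi and Lan (2013) raise its confidence through repetition and validation.

**Individual iterates.** Shamir and Zhang (2013) bound the last iterate with a loss of $\log T$. Harvey et al. (2019) prove that this loss is necessary for non-smooth problems, and give high-probability bounds with the factor $\log T\log(1/\delta)$. Liu and Zhou (2024) extend such bounds to smooth and composite problems. For constant steps, additive bounds of the form $\log T+\log(1/\delta)$ appear in Li et al. (2026) and in arXiv:2612.11644. Condat and Richtárik (2026) give exact last-iterate bounds for proximal SGD.

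Jain et al. (2019) remove the logarithm using horizon-dependent steps. Kornowski and Shamir (2026) show that horizon-free schedules must lose a polylogarithmic factor in the non-smooth convex case. Stationary or long-run concentration is known under sharpness (Law et al., 2022) and under smoothness with strong convexity (Merad and Gaïffas, 2023). We know of no earlier exponential bound on the fraction of inaccurate iterates for general convex problems.

**Techniques.** Using an earlier iterate as the comparator comes from last-iterate analysis (Shamir and Zhang, 2013). Our choice of comparator by level adapts the stopping-time argument behind the John–Nirenberg inequality (1961). Integrating over levels is a device from martingale theory (Garsia, 1973). Step 1 of Proposition B.1 follows the moment-generating-function recursions of Harvey et al. (2019) and Liu et al. (2023). The lower bound uses a harmonic accumulation of errors, as Harvey et al. do for a single target time. Its extension to arbitrary sets is analogous to the construction of Coifman and Rochberg (1980).

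## Appendix B. Proof of Main Results

### B.1. Concentration Inequalities

**Lemma B.1.**

*(i) If $X$ is real and centered with $X^2\preceq v$, then $\mathbb Ee^{\theta X}\le e^{\theta^2v}$ for all real $\theta$.*

*(ii) Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space. Suppose $\|X_i\|^2\preceq v_i$ given the past, with $v_i$ deterministic. Then $\max_j\|\sum_{i\le j}X_i\|^2\preceq C\sum_iv_i$.*

Part (i) is Lemma 2.1 of Liu and Zhou (2024). For (ii), write $S_j=\sum_{i\le j}X_i$. The dimension-free sub-Gaussian tail bound of Juditsky and Nemirovski (2008, Theorem 2.1) gives $\|S_n\|^2\preceq V:=C\sum_iv_i$. Doob's $L^2$ inequality for the submartingale $\exp(\|S_j\|^2/(2V))$ gives $\mathbb E\exp(\max_j\|S_j\|^2/V)\le4e\le e^3$. Hence $\max_j\|S_j\|^2\preceq3V$.

### B.2. An Exponential Law for Descent Processes

Let $\phi$ have a minimizer $\widehat w$ on a compact convex set $\mathcal W$, and let $(\mathcal F_n)_{n\ge0}$ be a filtration. The points $x_n\in\mathcal W$ and the functions $D_n:\mathcal W\to\mathbb R$ are $\mathcal F_n$-measurable. The vectors $N_n$ and the costs $c_n\ge0$ are $\mathcal F_{n+1}$-measurable. The numbers $b_n,\mu_n,v_n>0$ are deterministic. Assume the following for all $n$ and all $u\in\mathcal W$.

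- **(P1)** $D_n(x_n)=0$ and $D_n(u)\ge\mu_n\|u-x_n\|^2/2$.
- **(P2)** $b_n(\phi(x_{n+1})-\phi(u))\le D_n(u)-D_{n+1}(u)+\langle N_n,u-x_n\rangle+b_nc_n$.
- **(P3)** $\mathbb E[N_n\mid\mathcal F_n]=0$, $\ \|N_n\|^2\le\mu_nb_nc_n$, and $c_n\preceq v_n$ given $\mathcal F_n$.

**Proposition B.1.** *Let $0\le n_0<n_1<n_2$, and put $B_i=\sum_{n_0\le n<n_i}b_n$ for $i=1,2$. Suppose that $\Gamma\ge0$ and $v>0$ satisfy*

$$
(D_0(\widehat w)-\Gamma)_+\preceq vB_1,\qquad \sum_{n<n_1}b_nv_n\le vB_1,\qquad \max_{n_0\le n<n_2}v_n\le v .
$$

*Suppose also that $b_n\le4b_{n-1}$ for $n_0<n<n_2$. Then, with $g_n=g(x_n)$, for every $y\ge0$,*

$$
\sum_{n_1\le n<n_2}b_n\,\mathbb P\Big(g_{n+1}>\frac{2\Gamma}{B_1}+2y\Big)\le7B_2\,e^{-y/(44v)} .
$$

*Proof.* **Step 1: one good iterate exists.** Let

$$
Y_n=D_n(\widehat w)+\sum_{i<n}b_ig_{i+1},\qquad M_n=\langle N_n,\widehat w-x_n\rangle .
$$

By (P2), $Y_{n+1}\le Y_n+M_n+b_nc_n$. By (P1) and (P3), $M_n^2\le2Y_nb_nc_n$. For $0\le2\theta b_nv_n\le1$, Cauchy–Schwarz and Lemma B.1(i) give

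$$
\mathbb E[e^{\theta Y_{n+1}}\mid\mathcal F_n]\le\exp\big((\theta+4\theta^2b_nv_n)Y_n+\theta b_nv_n\big).
$$

Set $V=vB_1$ and $1/\theta_n=4(V+\sum_{i<n}b_iv_i)$. Then $\theta_{n+1}+4\theta_{n+1}^2b_nv_n\le\theta_n$ and $\theta_{n_1}\ge1/(8V)$. Iterating with $\theta=\theta_{n+1}$ yields

$$
\mathbb Ee^{Y_{n_1}/(8V)}\le e^{1/4}\,\mathbb Ee^{Y_0/(4V)}\le2e^{\Gamma/(4V)} .
$$

Put $\lambda_0=2\Gamma/B_1+y$. Let $\tau$ be the first $n\in(n_0,n_1]$ with $g_n\le\lambda_0$, and let $\tau=\infty$ if there is none. If $\tau=\infty$, then $Y_{n_1}\ge B_1\lambda_0$. Therefore

$$
\mathbb P(\tau=\infty)\le2e^{-y/(8v)}. \tag{3}
$$

**Step 2: excursions above a level.** Fix $\lambda\ge\lambda_0$. For $n\ge\tau$, let $u_n$ be the latest of $x_\tau,\dots,x_n$ whose gap is at most $\lambda$. Put $\Phi_n=D_n(u_n)\ge0$, so that $\Phi_\tau=0$. We claim that, for $n\ge\tau$,

$$
b_n(g_{n+1}-\lambda)_++\Phi_{n+1}-\Phi_n\le\langle N_n,u_n-x_n\rangle+b_nc_n\mathbf 1\{\max(g_n,g_{n+1})>\lambda\}. \tag{4}
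$$

There are three cases.

- If $g_{n+1}>\lambda$, then $u_{n+1}=u_n$. Apply (P2) with $u=u_n$ and use $g(u_n)\le\lambda$.
- If $g_{n+1}\le\lambda<g_n$, then $\Phi_{n+1}=0$. By (P1), $-\Phi_n\le\langle N_n,u_n-x_n\rangle+\|N_n\|^2/(2\mu_n)$, and (P3) gives (4).
- If both gaps are at most $\lambda$, then $u_n=x_n$ and both sides vanish.

The vector $\mathbf 1\{\tau\le n\}(u_n-x_n)$ is bounded and $\mathcal F_n$-measurable, so its inner product with $N_n$ has mean zero. Sum (4) and take expectations. With all sums over $n_0\le n<n_2$, we obtain

$$
\sum_nb_n\mathbb E[(g_{n+1}-\lambda)_+;\ \tau\le n]\le\sum_nb_n\mathbb E[c_n;\ \max(g_n,g_{n+1})>\lambda,\ \tau\le n]. \tag{5}
$$

**Step 3: integration over levels.** Let $X_n=(g_n-\lambda_0)_+$ and $\theta=1/(44v)$. Taking $u=x_n$ in (P2) gives $X_{n+1}\le X_n+c_n$. Since $X_\tau=0$, the quantity

$$
Z=\sum_nb_n\mathbb E[e^{\theta X_{n+1}};\ \tau\le n]
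$$

is finite. Multiply (5) by $\theta^2e^{\theta(\lambda-\lambda_0)}$ and integrate over $\lambda\ge\lambda_0$. This gives

$$
\sum_nb_n\mathbb E[e^{\theta X_{n+1}}-1-\theta X_{n+1};\ \tau\le n]\le\theta\sum_nb_n\mathbb E[c_ne^{\theta c_n}e^{\theta X_n};\ \tau\le n].
$$

The left side is at least $Z/2-B_2$, because $x\le e^x/2$. On the right, $x\le e^{x/2}$ implies $c_ne^{\theta c_n}\le ve^{c_n/v}$, whose conditional mean is at most $ev$. Moreover,

$$
\mathbb E[e^{\theta X_n};\ \tau\le n]\le1+\mathbb E[e^{\theta X_n};\ \tau\le n-1].
$$

Using $b_n\le4b_{n-1}$, we get $Z/2-B_2\le(e/44)(B_2+4Z)$. Hence $Z\le5B_2$.

For $n\ge n_1$, either $\tau\le n$ or $\tau=\infty$. By Markov's inequality and (3), the sum in the proposition is at most $5B_2e^{-\theta y}+2B_2e^{-y/(8v)}$. ∎

### B.3. Proof of Theorem 2.1 and Corollary 2.1

Comparing $A_t$ with an integral and using $a\ge4$ gives

$$
\mu(t+a)^3/15\le\beta_t\le2\mu(t+a)^3. \tag{6}
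$$

Define

$$
\Psi_t(w)=\frac{\beta_t}2\|w\|^2+A_th(w)-\langle z_t,w\rangle,\qquad \mathcal D_t(u)=\Psi_t(u)-\Psi_t(w_t).
$$

Since $w_t$ minimizes $\Psi_t$ on $\mathcal W$, we have $\mathcal D_t(u)\ge\beta_t\|u-w_t\|^2/2$. Write

$$
\Delta_i^k=G_i^k-\nabla\mathcal L_k(w_i^k),\qquad N_{s,t}=\sum_{i=s}^{t-1}\alpha_i\sum_k\pi_k\Delta_i^k .
$$

Call a pair $s<t$ of multiples of $E$ *short* if $t-s\le(s+a)/(2^{10}\kappa)$. The next two lemmas let us treat a short stretch of rounds as a single step. They are proved in Appendix C.

**Lemma B.2.** *For all $s<t$ and $u\in\mathcal W$, with $b=A_t-A_s$,*

$$
b(\phi(w_t)-\phi(u))\le\mathcal D_s(u)-\mathcal D_t(u)-\mathcal D_s(w_t)+\langle N_{s,t},u-w_t\rangle+\frac L2\sum_{i=s}^{t-1}\alpha_i\sum_k\pi_k\|w_t-w_i^k\|^2 .
$$

**Lemma B.3.** *For short pairs there are random variables $Q_{s,t}\ge\|N_{s,t}\|^2/\beta_s$, nondecreasing in $t$ and determined by the samples before step $t$, such that for all $u\in\mathcal W$,*

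$$
(A_t-A_s)(\phi(w_t)-\phi(u))\le\mathcal D_s(u)-\mathcal D_t(u)+\langle N_{s,t},u-w_s\rangle+Q_{s,t}.
$$

*Given the samples before step $s$, we have $Q_{s,t}\preceq C(t-s)\alpha_s\,\varepsilon(s)$, where*

$$
\varepsilon(s)=\frac{\bar\sigma^2}{\mu(s+a)}+\frac{L(E\sigma^2+E^2H^2)}{\mu^2(s+a)^2}.
$$

*Proof of Theorem 2.1.* **The grid.** Let $C_1=2^{12}$ and $C_0=16C_1$. Let $s_0$ be the least nonnegative multiple of $E$ with $s_0+a\ge C_1\kappa E$. Then $s_0\le T/8$. Define

$$
s_{n+1}=s_n+E\Big\lfloor\frac{s_n+a}{C_1\kappa E}\Big\rfloor,\qquad\text{so that}\qquad\frac{s_n+a}{2C_1\kappa}\le s_{n+1}-s_n\le\frac{s_n+a}{C_1\kappa}. \tag{7}
$$

Each pair $(s_n,s_{n+2})$ is short. Let $\mathcal F_n$ be generated by the samples before step $s_n$. By Lemma B.3, (P1)–(P3) hold with

$$
x_n=w_{s_n},\quad D_n=\mathcal D_{s_n},\quad\mu_n=\beta_{s_n},\quad b_n=A_{s_{n+1}}-A_{s_n},
$$

$$
N_n=N_{s_n,s_{n+1}},\quad c_n=Q_{s_n,s_{n+1}}/b_n,\quad v_n=C\varepsilon(s_n).
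$$

Let $n_0,n_1,n_2$ be the first indices at which $s_n$ reaches $T/8$, $T/4$ and $T$, respectively. From (7) and $a\le T$,

$$
b_n\le4b_{n-1},\qquad B_1\asymp B_2\asymp T^3,\qquad n_2-n_0\lesssim\kappa,\qquad s_{n_1+2}\le T/2 .
$$

For $n_0\le n<n_2$, we have $b_n\asymp T^3/\kappa$ and $v_n\lesssim\varepsilon_T$. Also $\alpha_s\varepsilon(s)\le2T^2\varepsilon_T$ for $s\le T$, so $\sum_{n<n_1}b_nv_n\lesssim T^3\varepsilon_T$.

**The initial term.** We have $\mathcal D_0(\widehat w)=\mu a^3\|w_0-\widehat w\|^2$. If $s_0>0$, Lemma B.2 for the pair $(0,s_0)$ gives

$$
\mathcal D_{s_0}(\widehat w)\le\mathcal D_0(\widehat w)+2\rho\|N_{0,s_0}\|+2L\rho^2A_{s_0}\le\Gamma+\frac{\|N_{0,s_0}\|^2}{LA_{s_0}},
$$

where $\Gamma=\mathcal D_0(\widehat w)+3L\rho^2A_{s_0}$. By Lemma B.1(ii), the last fraction is $\preceq C\bar\sigma^2\alpha_{s_0}/L\lesssim T^3\varepsilon_T$. If $s_0=0$, then $\mathcal D_{s_0}(\widehat w)=\Gamma$. In both cases $A_{s_0}\lesssim(\kappa E)^3$, so $\Gamma/B_1\lesssim\omega_T$.

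Proposition B.1 therefore applies with $v=C\varepsilon_T$, and gives

$$
\sum_{n_1\le n<n_2}\mathbb P(g_{n+1}>C\omega_T+y)\le C\kappa\,e^{-y/(C\varepsilon_T)}. \tag{8}
$$

**Rounds between grid points.** Every multiple $t$ of $E$ in $(T/2,T]$ lies in an interval $[s_{n+2},s_{n+3})$ with $n_1\le n\le n_2-2$. Apply Lemma B.3 to $(s_{n+1},t)$ with $u=w_{s_{n+1}}$. Since $Q$ is monotone,

$$
g(w_t)\le g_{n+1}+Q_{s_{n+1},s_{n+3}}/b_{n+1}.
$$

The last term does not depend on $t$, and it is $\preceq C\varepsilon_T$. By (7), each such interval meets the steps of at most two groups. A union bound and (8) now give

$$
\frac1J\sum_{j=1}^J\mathbb P(g_j^{\max}>C\omega_T+y)\le Ce^{-y/(C\varepsilon_T)}\qquad(y\ge0).
$$

Integrating this tail and enlarging $C$ proves (2). ∎

*Proof of Corollary 2.1.* The uniform rule gives each group probability at most $1/J+2/R\le2/J$. So (a) follows from (2) and Markov's inequality.

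With probability at least $1-\delta$, the average of the exponentials in (2) is at most $2/\delta$. The $m$-th largest of them is then at most $2J/(m\delta)$, which proves (b).

For (c), take $m=m_\delta(q)$ in (b). At most $m-1$ groups exceed the bound, and their union has $q$-probability at most $\delta$. ∎

### B.4. Proof of Theorem 3.1 and Corollary 3.1

Take $h=0$ and a common quadratic loss with minimizer $0$ and Hessian eigenvalues in $[\mu,L]$. While the constraint is inactive, a local step is

$$
w\mapsto w-\eta_i(\nabla\mathcal L(w)+\Delta_i^k),\qquad\eta_i=\alpha_i/\beta_{i+1}.
$$

We have $\beta_{i+1}\ge\mu((i+a)^3+11a^3)/6\ge\mu a\alpha_i/2$. Together with (6), this gives

$$
\eta_i\le\frac1{2L}\ \text{ for all }i,\qquad\frac1{8\mu T}\le\eta_i\le\frac{24}{\mu T}\ \text{ for }T/4\le i\le T. \tag{9}
$$

If the noise has norm at most $\sigma$, a step maps $w$ to a point of norm at most $(1-\eta_i\mu)\|w\|+\eta_i\sigma$. So if $\|w_0\|\le\sigma/\mu$, the constraint never changes an iterate. The dynamics are then linear and commute with averaging:

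$$
w_{i+1}=w_i-\eta_i\Big(\nabla\mathcal L(w_i)+\sum_k\pi_k\Delta_i^k\Big). \tag{10}
$$

*Proof of Theorem 3.1(a).* **Allocating time.** For an integer $x$, let *cell* $x$ be the set of steps in $((x-1)T/(2J),\,xT/(2J)]$. Group $j$ corresponds to cell $J+j$. Let $\Omega_0$ be the set of the $m$ chosen cells.

We build $\Omega_{\nu+1}$ from $\Omega_\nu$ as follows. Each element of $\Omega_\nu$ in turn claims the three nearest integers to its left that are neither in $\Omega_\nu$ nor already claimed. Then $\Omega_{\nu+1}$ consists of $\Omega_\nu$ and the claimed integers. Thus $|\Omega_\nu|=4^\nu m$. We stop at

$$
\nu_*=\lfloor\log_4(J/(2m))\rfloor\gtrsim\log(J/m).
$$

A *run* of a set is a maximal interval of integers contained in it. A claimed integer lies in the same run of $\Omega_{\nu+1}$ as its claimant. So every run of $\Omega_{\nu_*}$ meets $\Omega_0$ and has length at most $J/2$. In particular, all cells in $\Omega_{\nu_*}$ lie in $(T/4,T]$.

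For $x\in\Omega_{\nu+1}\setminus\Omega_\nu$, let $\ell(x)$ be the position of $x$ in its run of $\Omega_{\nu+1}$, counted from the left starting at $1$. Then $1\le\ell(x)\le J/2\le\kappa$.

Fix $y\in\Omega_0$ and $\nu<\nu_*$, and let $n$ be the position of $y$ in its run of $\Omega_{\nu+1}$. At most $n/4$ of the first $n$ positions belong to $\Omega_\nu$, since each such element claimed three others among them. At least $n/4$ elements $x\notin\Omega_\nu$ of this run therefore have $n/2<\ell(x)\le n$. Each of them satisfies $0<y-x\le\ell(x)$. Summing over $\nu$ gives

$$
\sum_{\substack{x\in\Omega_{\nu_*}\setminus\Omega_0\\0<y-x\le\ell(x)}}\frac1{\ell(x)}\ge\frac{\nu_*}4\qquad\text{for every }y\in\Omega_0. \tag{11}
$$

**The instance.** For now, allow the noise to depend on the step. Use one coordinate for each $x\in\Omega_{\nu_*}\setminus\Omega_0$, with curvature $L/\ell(x)\in[\mu,L]$ and initial value $0$. During cell $x$, the clients receive independent uniform noise $\pm\sigma/3$ in coordinate $x$. There is no other noise.

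Let $t$ lie in cell $y\in\Omega_0$, and let $x$ occur in (11). Every step $i$ in cell $x$ satisfies $0<t-i\le\ell(x)T/J$. By (9) and the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$,

$$
\prod_{i<j<t}\big(1-\eta_jL/\ell(x)\big)\ge e^{-48}.
$$

The cell contains at least $T/(4J)$ steps. By (10), coordinate $x$ contributes to $\mathbb Eg(w_t)$ at least

$$
c\cdot\frac L{\ell(x)}\cdot\frac TJ\cdot\frac{\bar\sigma^2}{\mu^2T^2}\gtrsim\frac{\bar\sigma^2}{\mu T\,\ell(x)}.
$$

Hence (11) gives $\mathbb Eg(w_t)\gtrsim\bar\sigma^2\log(J/m)/(\mu T)$.

Now take $d$ independent copies of all coordinates and divide the noise by $\sqrt d$. The noise still has norm at most $\sigma/3$. The gap becomes an average of $d$ independent copies of the previous gap. For large $d$, the law of large numbers gives the claim at all the finitely many chosen rounds, with probability at least $1-\delta'$.

**Removing the dependence on the step.** Add a noiseless coordinate with curvature $\mu$ and an arbitrarily small positive initial value. Its value is the same on all clients and strictly decreases with the step. Let $\mathcal X$ be the finite set of points that can be queried before step $T$. Each $p\in\mathcal X$ determines its step. It therefore determines the desired noise $\Delta(p,\xi)$, where $\xi$ is uniform on $\{\pm1\}^d$.

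Choose $r_0>0$ less than half the minimum distance in $\mathcal X$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$ and has $|\chi'|\le2$. Set

$$
f(w;\xi)=\mathcal L(w)+\sum_{p\in\mathcal X}\langle\Delta(p,\xi),w-p\rangle\,\chi(\|w-p\|/r_0).
$$

The gradient noise is centered, has norm at most $\sigma$ everywhere, and equals $\Delta(p,\xi)$ at $p$. This simple instance generates the process above. ∎

*Proof of Theorem 3.1(b).* Take $f(w;\xi)=\mu w^2/2+\sigma\xi w$, with $\xi$ a uniform sign and $w_0=0$. For $T/2<t\le T$, (10) expresses $w_t$ as a weighted sum of independent signs. By (9), each step in $[T/4,T/2]$ contributes variance at least $c\bar\sigma^2/(\mu T)^2$.

Let $n=\lfloor\log(1/\delta)/4\rfloor$, so that $1\le n\le T/8$. Split these steps into $n$ sets, each of size at least $T/(16n)$. A weighted sum $X$ of signs is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(X\ge\frac12\sqrt{\mathbb EX^2})\ge3/32$.

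Apply this to each of the $n$ sets. The remaining steps contribute a nonnegative amount with probability at least $1/2$. By independence, $w_t\ge c\bar\sigma\sqrt{n/T}/\mu$ with probability at least $\frac12(3/32)^n>e^{-4n}\ge\delta$. Since $g(w_t)=\mu w_t^2/2$, the claim follows. ∎

*Proof of Corollary 3.1.* Choose $m=m_\delta(q)$ groups with total probability $q_0>\delta$. Suppose $m\le J/8$ and $J/m\ge1/\delta$. Then apply (a), with $\delta'$ so small that $(1-\delta')q_0>\delta$. Otherwise $\log\frac{2J}{m\delta}\lesssim\log\frac1\delta$, and (b) applies. ∎

### B.5. Proof of Theorem 4.1

Let $\mu=0$ in the convex case. The projection satisfies

$$
2\eta_t\langle G_t,x_{t+1}-u\rangle\le\|u-x_t\|^2-\|u-x_{t+1}\|^2-\|x_{t+1}-x_t\|^2 .
$$

Combine this with the subgradient inequality at $x_t$, the bound $\phi(x_{t+1})-\phi(x_t)\le M\|x_{t+1}-x_t\|$, and Young's inequality. We obtain

$$
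\phi(x_{t+1})-\phi(u)\le\frac{1-\mu\eta_t}{2\eta_t}\|u-x_t\|^2-\frac1{2\eta_t}\|u-x_{t+1}\|^2+\langle\Delta_t,u-x_t\rangle+c_t,
$$

where $c_t=3\eta_t(2M+\|\Delta_t\|)^2\preceq C\eta_tG^2$ given the past.

We apply Proposition B.1 with $D_t(u)=\mu_t\|u-x_t\|^2/2$, $N_t=b_t\Delta_t$, and the cut points $\lceil T/8\rceil$, $\lceil T/4\rceil$, $T$. Indices are shifted so that the starting time specified below becomes $0$.

- For (a), take $b_t=\eta_t$ and $\mu_t=1$, and start at $\lceil T/8\rceil$. The hypotheses hold with $\Gamma=D^2/2$, $B_1\asymp T\eta_T$ and $v=C\eta_TG^2$.
- For (b), take $b_t=t$ and $\mu_t=\mu t(t-1)/2$, and start at $t=2$. Since $\|x_2-\widehat w\|\le2M/\mu$, the hypotheses hold with $\Gamma=2M^2/\mu$, $B_1\asymp T^2$ and $v=CG^2/(\mu T)$.

In both cases $b_t\asymp B_2/T$ on $[T/8,T]$, so the proposition gives the stated bound for a uniform time. For (c), start the chain in the stationary distribution, apply (a) with $p=0$, and let $T\to\infty$. ∎

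## Appendix C. Multi-Step Induction Relation

### C.1. Deferred Proof of Lemma B.2

Define

$$
m_i(w)=h(w)+\sum_k\pi_k\Big(\mathcal L_k(w_i^k)+\langle\nabla\mathcal L_k(w_i^k),w-w_i^k\rangle+\frac\mu4\|w-w_i^k\|^2\Big).
$$

Assumption 1 gives

$$
\phi(w)-\frac L2\sum_k\pi_k\|w-w_i^k\|^2\le m_i(w)\le\phi(w). \tag{12}
$$

Synchronization does not change $z_t$. So, up to a term independent of $w$,

$$
\Psi_t(w)=\Psi_s(w)+\sum_{i=s}^{t-1}\alpha_im_i(w)+\langle N_{s,t},w\rangle . \tag{13}
$$

Subtracting the value of (13) at $w_t$ from its value at $u$ gives

$$
\mathcal D_t(u)=\mathcal D_s(u)-\mathcal D_s(w_t)+\sum_{i=s}^{t-1}\alpha_i(m_i(u)-m_i(w_t))+\langle N_{s,t},u-w_t\rangle .
$$

The lemma follows from (12). ∎

### C.2. Deferred Proof of Lemma B.3

Fix a short pair, and write $b=A_t-A_s$ and $\beta=\beta_s$. Then $\alpha_t\le4\alpha_s$, and (6) gives $Lb/\beta\le60/1024<1/17$. With sums over $s\le i<t$, put

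$$
N^*=\max_{s\le j\le t}\|N_{s,j}\|,\qquad S^2=\frac1b\sum_{i,k}\alpha_i\pi_k\|w_t-w_i^k\|^2,\qquad d^2=\frac1b\sum_{i,k}\alpha_i\pi_k\|w_i-w_i^k\|^2 .
$$

We first show that the intermediate iterates stay close to $w_t$. Let

$$
m(w)=h(w)+\langle\nabla\mathcal L(w_t),w\rangle+\frac\mu4\|w-w_t\|^2 .
$$

Each $m_i-m$ is affine, with gradient of norm at most $\frac{3L}2\sum_k\pi_k\|w_t-w_i^k\|$. By (13), for $s\le j\le t$ and up to constants,

$$
\Psi_j=\Psi_s+(A_j-A_s)m+\langle\zeta_j,\cdot\rangle,\qquad\|\zeta_j\|\le\zeta^*:=N^*+\tfrac32LbS .
$$

Let $\theta=(A_j-A_s)/b\in[0,1]$. Again up to constants,

$$
\Psi_j=(1-\theta)\Psi_s+\theta\Psi_t+\langle\zeta_j-\theta\zeta_t,\cdot\rangle .
$$

The points $w_s,w_j,w_t$ minimize $\Psi_s,\Psi_j,\Psi_t$, respectively. Therefore

$$
\frac\beta2\|w_t-w_j\|^2\le\Psi_j(w_t)-\Psi_j(w_j)\le\mathcal D_s(w_t)+2\zeta^*\|w_t-w_j\| .
$$

Young's inequality gives $\|w_t-w_j\|^2\le4\mathcal D_s(w_t)/\beta+16(\zeta^*/\beta)^2$. It follows that

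$$
S^2\le\frac{8\mathcal D_s(w_t)}\beta+\frac{64(N^*)^2}{\beta^2}+144\Big(\frac{Lb}\beta\Big)^2S^2+2d^2 .
$$

The coefficient of $S^2$ on the right is less than $1/2$. Absorbing this term and multiplying by $Lb$ yields

$$
\frac{Lb}2S^2\le\frac12\mathcal D_s(w_t)+\frac{4(N^*)^2}\beta+2Lbd^2 .
$$

Also $\langle N_{s,t},w_s-w_t\rangle\le(N^*)^2/\beta+\mathcal D_s(w_t)/2$. Substitute both bounds into Lemma B.2, and bound $d^2$ by Lemma D.1 below. This proves the required inequality with

$$
Q_{s,t}=\frac{5(N^*)^2}\beta+\frac{5L}{\beta^2}\sum_{i=s}^{t-1}\alpha_i\big(E^2\alpha_t^2H^2+U_i^2\big),
\qquad
U_i^2=\sum_k\pi_k\Big\|\sum_{j=E\lfloor i/E\rfloor}^{i-1}\alpha_j\Delta_j^k\Big\|^2 .
$$

This variable is nondecreasing in $t$ and is at least $\|N_{s,t}\|^2/\beta$.

Finally, condition on the samples before step $s$. The increments $\alpha_i\pi_k\Delta_i^k$, ordered by step and then by client, are martingale differences. Lemma B.1(ii) gives $(N^*)^2\preceq C(t-s)\alpha_t^2\bar\sigma^2$. Applied to each client separately, it gives $U_i^2\preceq CE\alpha_t^2\sigma^2$. Add these bounds, and use $\alpha_t\le4\alpha_s$ and $\alpha_s/\beta\le15/(\mu(s+a))$. The result is $Q_{s,t}\preceq C(t-s)\alpha_s\varepsilon(s)$. ∎

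## Appendix D. Bounding the Client Discrepancy

**Lemma D.1.** *For a short pair, in the notation of Appendix C.2,*

$$
d^2\le\frac5{2\beta^2b}\sum_{i=s}^{t-1}\alpha_i\big(E^2\alpha_t^2H^2+U_i^2\big).
$$

*Proof.* For vectors indexed by clients, write $\|y^k\|_\pi=(\sum_k\pi_k\|y^k\|^2)^{1/2}$. Among all common shifts of these vectors, subtracting their weighted mean minimizes this norm.

Let $d_j=\|w_j^k-w_j\|_\pi$ and $y_j^k=\mu w_j^k/2-\nabla\mathcal L_k(w_j^k)$. Comparing with the common vector $\mu w_j/2-\nabla\mathcal L(w_j)$ and using Assumptions 1 and 2 gives

$$
\Big\|y_j^k-\sum_l\pi_ly_j^l\Big\|_\pi\le\frac{3L}2d_j+H .
$$

Fix $s\le i<t$. The dual states agree at step $E\lfloor i/E\rfloor\ge s$. By strong convexity, $P_i$ is $1/\beta_i$-Lipschitz. Hence

$$
\beta d_i\le\|z_i^k-z_i\|_\pi\le\sum_{j=E\lfloor i/E\rfloor}^{i-1}\alpha_j\Big(\frac{3L}2d_j+H\Big)+U_i\le\frac32Lbd+E\alpha_tH+U_i .
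$$

Take the root mean square over $i$ with weights $\alpha_i/b$. Since $\frac32Lb\le\frac3{34}\beta$, we obtain

$$
\frac{31}{34}\beta d\le E\alpha_tH+\Big(\frac1b\sum_i\alpha_iU_i^2\Big)^{1/2}.
$$

Squaring and using $2(34/31)^2<5/2$ proves the lemma. ∎
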